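# Exact Mechanism-Level Inference from a Single Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal effects that average over a latent environment when the interference network is itself part of that environment. Units are exchangeable, expected degrees are bounded, and latent traits may drive both ties and outcomes. We show that randomising treatments does not reveal the sampling variance. Even for a known bounded connection kernel $\kappa$, the variance of the Riesz estimator is consistently estimable, uniformly over local outcome mechanisms, if and only if $\kappa(u,v)=a(u)+a(v)$. When degrees are of order $d$, uniformly valid intervals can be forced to exceed the oracle length by a factor of order $\sqrt d$. We then remove this obstruction by design. Muting ties near $m\le\sqrt n$ of the $n$ units gives a variance estimator with error $O(m^{-1/2})$, with no model for the network or the outcomes, and this rate is optimal. Any $m\to\infty$ with $m=o(\sqrt n)$ yields asymptotically exact intervals of oracle length.

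## 1 Introduction

An experiment on a network is usually meant to inform decisions about other people, connected in other ways. The relevant effect then averages over the process that produced the units and their ties. The experimenter sees one draw from that process and must judge how far the estimate would move on another draw.

Yang (2025) formalises such mechanism-level estimands through random potential outcomes. The main attraction of that framework is the prospect of consistent variance estimation, in place of the conservative bounds of finite-population inference. Its variance estimators have two prerequisites. They are centred at the unit-level expected effects, which are known only under a sharp null. They also require sparse, non-random dependency neighbourhoods, so that the random graph in Yang's spillover simulations is confined to fixed blocks.

The first prerequisite cannot simply be dropped, because heterogeneous means rule out consistent variance estimation in general (Yap, 2026). It disappears when one mechanism generates all units, since their expected effects then coincide. The second prerequisite now fails. Any two units may be tied, so the dependency neighbourhood of a unit is typically the whole sample. This paper determines when the variance can be recovered in that setting.

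We first give the exact boundary for experiments that assign treatments only. If ties form with probability $\kappa(U_i,U_j)/n$, given latent traits $U_i$, the variance is recoverable precisely when $\kappa$ is additive. The loss outside this class can be large. Intervals that sum cross-products over nearby units can have coverage arbitrarily close to zero, and every uniformly valid interval pays an unbounded factor in length.

Our main positive result is that a vanishingly small intervention on the network restores exact inference. Before outcomes are realised, the experimenter mutes a few ties, for example by withholding the messages that would travel along them. The resulting variance estimator is uniformly consistent over latent-trait networks of bounded expected degree, including clustered ones. It is enough that the number of muted ties diverges, however slowly. We show that divergence is also necessary.

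It is useful to separate these results from earlier work. Kojevnikov, Marmer and Song (2021) condition on the network, and Park and Wager (2026) construct conservative design-based variance estimators. Leung (2019) and Leung and Moon (2019) obtain unconditional limit theorems and inference procedures under spatial models of tie formation, while Li and Wager (2022) consider growing degrees. The network jackknife of Lin, Lunde and Sarkar (2020) is conservative in general and consistent for counts when degrees grow. It recomputes the statistic after deleting a unit, which is impossible when outcomes depend on that unit in an unknown way. Li and Lunde (2026) obtain valid intervals for network autoregressions by downsampling to $o(n)$ units. Liu (2026) observes, in a related problem, that a between-network variance component cannot be recovered without further structure. To our knowledge, neither the boundary nor exact root-$n$ inference in the present generality was previously available.

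The obstruction is related to the confounding of homophily and contagion (Shalizi and Thomas, 2011), although here the effect is identified and only its sampling variance is hidden. Randomisation on ties has been used to estimate the effects of ties (Bakshy et al., 2012; Kuriksha and Hung, 2026). We use it to obtain a standard error for an ordinary treatment effect.

Section 2 sets out the model. Section 3 gives the limit distribution and a representation of the variance. Section 4 introduces the design, and Section 5 establishes the limits of recoverability. Section 6 concludes. All proofs are in Appendix B.

## 2 Random Networks and Mechanism-Level Estimands

Write $[n]=\{1,\dots,n\}$. The environment $\omega$ consists of independent uniform variables on $[0,1]$: traits $U_i$, shocks $\epsilon_i$, and pair shocks $V_{ij}=V_{ji}$. None is observed.

**Assumption 1 (Sparse Random Network).** The observed network $G$ contains the tie $ij$ when $V_{ij}\le W(U_i,U_j)$. The function $W:[0,1]^2\to[0,1]$ is symmetric and measurable, and $\int W(u,v)\,dv\le d/n$ for every $u$.

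Since $W$ may vary with $n$, this covers block models, random geometric graphs and latent-space networks with many triangles.

Treatments $z_1,\dots,z_n$ are drawn independently from a known law, independently of $\omega$. For a subgraph $H$ of $G$, let $B_r(i;H)$ be the set of units within distance $r$ of $i$ in $H$. We write $B_r(i)$ when $H=G$, and $B_r(i;S)$ when $H$ is the induced graph $G[S]$. Distance in $G$ is denoted by $\operatorname{dist}$.

**Assumption 2 (Common Local Mechanism).** When the active network is $H$, unit $i$ has potential outcome $\tilde y_i(z,H,\omega)$. This is a measurable function of the rooted graph $H[B_r(i;H)]$, with each unit $j$ marked by $(U_j,\epsilon_j,z_j)$ and each tie $jk$ by $V_{jk}$. The function does not depend on the labels of the units.

Thus a muted tie, meaning a tie of $G$ that is missing from $H$, acts as an absent tie. Outcomes may depend arbitrarily on the traits that govern tie formation, including those of neighbours. Throughout, $r\ge1$.

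Let $\psi_i(z,H)$ be a known, label-invariant function of the same rooted graph and its treatments. It plays the role of the Riesz representer of Harshaw, Sävje and Wang (2022). Define the *score*
$$X_i(H)=\psi_i(z,H)\,\tilde y_i(z,H,\omega),\qquad X_i=X_i(G).$$
For $S\subset[n]$, put $X_i(S)=X_i(G[S])$ if $i\in S$, and $X_i(S)=0$ otherwise.

**Assumption 3 (Fourth Moments).** There is $b\ge1$ such that $\mathbb E[X_i(H)^4\mid G]^{1/4}\le b^{|B_r(i;H)|}$ for every subgraph $H$ of $G$ containing $i$.

**Example 1 (Direct effect).** Under Bernoulli$(1/2)$ assignment, $\psi_i=4z_i-2$ represents the effect of a unit's own treatment.

**Example 2 (Global effect).** Under the same assignment, $\psi_i=\prod_j2z_j-\prod_j2(1-z_j)$, with products over $B_r(i;H)$, represents the effect of treating everyone rather than no one. Assumption 3 holds for bounded outcomes.

Let $\mathcal M_n(d,r,b)$ be the class of mechanisms satisfying Assumptions 1–3.

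**Definition 1 (Estimand and Sampling Variance).** The estimand, the Riesz estimator on the intact network, and its scaled variance are
$$\tau_n=\mathbb E X_1,\qquad \hat\tau_n^{\circ}=\frac1n\sum_{i=1}^nX_i,\qquad v_n=n\operatorname{Var}(\hat\tau_n^\circ).$$
Expectations are taken over treatments, outcomes and the network.

## 3 Sampling Variability under Random Networks

We begin with a central limit theorem, of a type known for spatial models (Penrose and Yukich, 2001; Leung and Moon, 2019).

**Theorem 1 (Asymptotic Normality).** *The variance $v_n$ is bounded on $\mathcal M_n(d,r,b)$, uniformly in $n$. Along any sequence of such mechanisms with $\inf_nv_n>0$, we have $\sqrt{n/v_n}\,(\hat\tau^\circ_n-\tau_n)\xrightarrow{d}\mathcal N(0,1)$.*

Two scores can share inputs only if their units are within distance $2r$. For centred scores, the natural analogue of Yang's variance estimator is therefore
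$$Q_n=\frac1n\sum_i\sum_{j\in B_{2r}(i)}X_iX_j .$$
However, nearby units may resemble each other merely because similar units form ties. Such resemblance enters $Q_n$ even when the scores are independent across units.

To remove it, we decompose each score according to the units that contribute to it:
$$f_i(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}X_i(T),\qquad\text{so that}\qquad X_i(S)=\sum_{T\subset S}f_i(T).$$

**Definition 2 (Decoupled Product).** The decoupled product of two scores is
$$X_i\diamond X_j=\sum_{S\cap T=\emptyset}f_i(S)f_j(T).$$

This is the part of $X_iX_j$ in which no unit contributes to both factors. Put
$$Q_n^\diamond=\frac1n\sum_i\sum_{j\in B_{2r}(i)}X_i\diamond X_j,\qquad
\Gamma_n=\frac1n\sum_i\sum_{j\in B_{2r}(i)}\bigl\{X_i-X_i([n]\setminus j)\bigr\}.$$

**Theorem 2 (Variance Representation).** *Uniformly over $\mathcal M_n(d,r,b)$,*
$$v_n=\mathbb EQ_n-\mathbb EQ_n^\diamond-(\mathbb E\Gamma_n)^2+O(n^{-1}).$$
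*Each of $Q_n$, $Q_n^\diamond$ and $\Gamma_n$ has bounded mean and variance $O(n^{-1})$.*

Subtracting products over disjoint sets is familiar from variance estimation for U-statistics (Wang and Lindsay, 2014). The last term is the usual correction for a fixed sample size (Penrose and Yukich, 2001). The difficulty here is that $Q_n^\diamond$ and $\Gamma_n$ involve outcomes on many counterfactual networks, whereas each unit is observed once.

## 4 Variance Estimation under Muted Ties

The design selects two nearby units and divides their shared neighbours between them at random. A signed weight turns the single observed product into an unbiased estimate of the decoupled product.

**Definition 3 (Probe).** Given $G$, a probe proceeds as follows.

1. Draw a *centre* $i$ uniformly from $[n]$. If $i$ is isolated, set $j=i$, $w=0$ and $S_1=S_2=\emptyset$, and stop. Otherwise draw $j$ uniformly from $B_{2r}(i)\setminus\{i\}$, and set $w=|B_{2r}(i)|-1$, $R_1=\{j\}$ and $R_2=\{i\}$.
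2. Put $S_1=B_r(i;[n]\setminus R_1)$ and $S_2=B_r(j;[n]\setminus R_2)$. If these sets are disjoint, go to step 4.
3. Take the first $u\in S_1\cap S_2$ minimising $\operatorname{dist}(i,u)+\operatorname{dist}(u,j)$. With probability $1/3$ each, add $u$ to $R_1$, to $R_2$, or to both. Multiply $w$ by $3$, $3$ or $-3$, respectively. Return to step 2.
4. Mute every tie that leaves $S_1$ and every tie that leaves $S_2$.

The *muting design* draws $m$ independent probes $(i_l,j_l,w_l)$, each from the original network $G$. It mutes all the selected ties, leaving a network $H$, and runs the experiment once. With $\tilde X_i=X_i(H)$ denoting the observed scores, define
$$\hat\tau_n=\frac1n\sum_i\tilde X_i,\qquad
\hat\Gamma_n=\frac1n\sum_i|B_{2r}(i)|\,\tilde X_i-\frac1m\sum_{l=1}^mw_l\tilde X_{i_l},$$
$$\hat v_n=\frac1n\sum_i\sum_{j\in B_{2r}(i)}\tilde X_i\tilde X_j-\frac1m\sum_{l=1}^mw_l\tilde X_{i_l}\tilde X_{j_l}-\hat\Gamma_n^2 .\tag{4.1}$$

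**Theorem 3 (Consistency of the Variance Estimator).** *There is $C=C(d,r,b)$ such that, for every mechanism in $\mathcal M_n(d,r,b)$ and $1\le m\le\sqrt n$, the design mutes at most $Cm$ ties in expectation, and*
$$\mathbb E|\hat v_n-v_n|\le\frac{C}{\sqrt m},\qquad \mathbb E|\hat\tau_n-\hat\tau_n^\circ|\le\frac{Cm}{n}.$$

Let $q_\alpha$ be the $1-\alpha/2$ standard normal quantile, and write $x^+=\max(x,0)$.

**Corollary 1 (Exact Inference).** *Let $m_n\to\infty$ with $m_n=o(\sqrt n)$, and fix $v_0>0$. Uniformly over mechanisms in $\mathcal M_n(d,r,b)$ with $v_n\ge v_0$, the interval*
$$\hat\tau_n\pm q_\alpha\sqrt{\hat v_n^+/n}$$
*covers $\tau_n$ with probability tending to $1-\alpha$. The ratio of its length to the oracle length $2q_\alpha\sqrt{v_n/n}$ tends to one in probability.*

Both the estimand and the oracle length refer to the intact network. Muting therefore has no first-order cost. The constant $C$ can be large in clustered networks, because each pass through step 3 triples the weight. When $G[B_{3r}(i)]$ is a tree, step 3 selects only interior units of the path from $i$ to $j$, so it runs at most $2r-1$ times.

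The radius need not be known, or even finite. Say that a mechanism has *decaying interference* if Assumption 1 holds, the score is a label-invariant function of the marked component of $i$ in $H$, $|X_i(H)|\le1$, and
$$\bigl|X_i(H)-X_i\bigl(H[B_s(i;H)]\bigr)\bigr|\le\delta_s\quad(s\ge0)$$
for a fixed non-increasing sequence with $\sum_s(1+d)^{2s}\delta_s<\infty$.

**Corollary 2 (Unknown Range).** *Let $m_n$ be as in Corollary 1. There are radii $r_n\to\infty$, depending only on $(m_n)$, such that the design with radius $r_n$ satisfies Corollary 1 for every $(d,r,b)$. The same holds under decaying interference, for every $d$ and $(\delta_s)$.*

## 5 Limits of Recoverability

We now ask whether muting is needed. A *design* is any rule that chooses $z$ and $H$ from $G$ and auxiliary randomness. The data are $(G,H,z)$ and the outcomes. The lower bounds concern $\tau_n$ and $v_n$ for the direct effect of Example 1, whatever design is used to learn about them.

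Consider $W=\kappa/n$ for a fixed symmetric kernel with $0\le\kappa\le d$ (Bollobás, Janson and Riordan, 2007). Call $\kappa$ *additive* if $\kappa(u,v)=a(u)+a(v)$ almost everywhere for some function $a$. Such kernels allow units to differ in sociability, but exclude any interaction between their traits. Define the polynomials
$$\hat E(t)=\frac1n\sum_i\sum_{j\in B_{2r}(i)}X_i\,t^{\operatorname{dist}(i,j)},\qquad \hat N(t)=\frac1n\sum_i\sum_{j\in B_{2r}(i)}t^{\operatorname{dist}(i,j)}.$$
Writing $[t^k]$ for a coefficient of a formal power series, set
$$\check v_n=Q_n-\sum_{k=0}^{2r}[t^k]\,\frac{\hat E(t)^2}{\hat N(t)}.$$

**Theorem 4 (Recoverability of the Variance).**

*(a) If $\kappa$ is additive, then $\check v_n-v_n\to0$ in probability, uniformly over mechanisms in $\mathcal M_n(d,r,b)$ with kernel $\kappa$. No tie is muted, and $\kappa$ need not be known.*

*(b) If $\kappa$ is not additive, there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $m\ge0$, every design muting at most $m$ ties in expectation, and every estimator $\tilde v_n$,*
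$$\sup\ \mathbb P\left(|\tilde v_n-v_n|\ge\frac{c}{\sqrt{1+m}}\right)\ge\frac14,$$
*where the supremum is over mechanisms in $\mathcal M_n(d,1,1)$ with kernel $\kappa$. The design and the estimator may depend on $\kappa$.*

Part (b) shows that the rate in Theorem 3 is optimal. With a bounded number of muted ties, no increase in the sample size makes the variance estimable.

One might hope to avoid the problem through another point estimator, or through intervals that do not estimate a variance. The next result rules this out, even when the data come from a very simple mechanism.

For $|\mu|\le1/2$, define $\mathbb P_\mu$ as follows. Each unit is a buyer or a seller with probability $1/2$. Each buyer–seller pair is tied independently with probability $d/n$. Sellers have outcome zero. Buyer $i$ has outcome $(z_i-\frac12)\xi_i$, where the $\xi_i\in\{-1,1\}$ have mean $\mu$ and are independent of each other and of the network. There is no interference, $\tau_n=\mu/2$, and $1/4\le v_n\le1/2$.

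**Theorem 5 (The Cost of an Intact Network).** *Fix $\alpha\in(0,1/2)$ and $\varepsilon>0$.*

*(a) There is $c>0$, not depending on $d\ge1$, with the following property. Let $I_n$ be intervals from any design that mutes no ties. Suppose their asymptotic coverage is at least $1-\alpha$, uniformly over mechanisms in $\mathcal M_n(d,1,1)$ with $v_n\ge1/4$. Then*
$$\liminf_{n\to\infty}\ \sup_{|\mu|\le1/2}\mathbb P_\mu\Bigl(|I_n|\ge c\sqrt{d/n}\Bigr)\ge1-2\alpha-\varepsilon .$$

*(b) For all sufficiently large $d$, that class contains a sequence of mechanisms with $\tau_n=0$ under which $\hat\tau_n^\circ\pm q_\alpha\sqrt{Q_n^+/n}$ has limiting coverage at most $\varepsilon$.*

By contrast, under $\mathbb P_\mu$ the interval of Corollary 1 has length at most $(\sqrt2\,q_\alpha+o_p(1))/\sqrt n$ for every fixed $d$.

## 6 Conclusion

When the network is part of the random environment, one experiment recovers the mechanism-level effect but generally not its sampling variance. Among bounded kernels, treatment randomisation suffices exactly in the additive case. Muting a slowly growing number of ties suffices for all the sparse latent-trait networks considered here, and gives asymptotically exact intervals without first-order loss of precision.

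These guarantees are asymptotic, and we have not studied their finite-sample accuracy. They assume bounded expected degrees and that a muted tie behaves as an absent one. The optimal number of muted ties as a function of the degree remains open.

## A Notation Summary

| Symbol | Description |
|---|---|
| $G$, $H$ | Observed network and active network |
| $B_r(i;S)$ | Ball of radius $r$ around $i$ in $G[S]$ |
| $X_i(S)$, $f_i(S)$ | Score of $i$ in $G[S]$ and its inclusion–exclusion coefficient |
| $\tau_n$, $v_n$ | Estimand and scaled sampling variance |
| $Q_n$, $Q_n^\diamond$ | Normalised sums of ordinary and decoupled products |
| $\Gamma_n$ | Average contribution of a unit's presence to the total score |
| $m$, $w_l$ | Number of probes and their weights |

## B Lemmas and Proofs

Unless stated otherwise, constants depend only on $(d,r,b)$. We write $\|\cdot\|_{p|G}$ for the conditional $L^p$ norm given $G$. The *variables indexed by $S$* are $(U_i,\epsilon_i,z_i)_{i\in S}$ and $(V_{ij})_{i,j\in S}$. Disjoint sets index independent variables.

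An *envelope* at $i$ is a variable $\Lambda_i=c^{|B_\rho(i)|}$, with constants $c\ge1$ and $\rho$ that may change from line to line. Products of envelopes at $i$, and sums of envelopes over a ball of fixed radius around $i$, are bounded by envelopes at $i$.

**Lemma 1.** *Envelopes have moments of every order, bounded uniformly in $n$. Moreover, $\mathbb E|B_s(i)|\le(1+d)^s$ and $\mathbb E|B_s(i)|^2\le2(1+d)^{2s}$.*

*Proof.* By integrating out leaves one at a time, a given tree on $k$ units lies in $G$ with probability at most $(d/n)^{k-1}$. Let $t_\rho$ be the sum of $c^k(d/n)^{k-1}$ over all labelled trees rooted at $i$ of depth at most $\rho$, where $k$ is the size of the tree. A breadth-first tree spans $B_\rho(i)$, so $\mathbb Ec^{|B_\rho(i)|}\le t_\rho$. Splitting at the root gives $t_0=c$ and $t_\rho\le c(1+dt_{\rho-1}/n)^n\le ce^{dt_{\rho-1}}$. Since $c$ is arbitrary, the first claim follows.

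Counting paths gives $\mathbb E|B_s(i)|\le\sum_{k\le s}d^k\le(1+d)^s$. Two paths from $i$ in the breadth-first tree share a stem, of length $a$ say, and then separate. Hence $\mathbb E|B_s(i)|^2\le\sum_ad^a(1+d)^{2(s-a)}\le2(1+d)^{2s}$. ∎

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $F$ is square integrable and $F_u$ involves no variable carrying the index $u$, then
$$\operatorname{Var}F\le\sum_u\mathbb E(F-F_u)^2.\tag{B.1}$$
The independent blocks here are $(U_u,\epsilon_u,z_u,(V_{ju})_{j<u})$.

**Lemma 2.** *Let $Y_i(S)$ be a function of the variables indexed by $S$ that vanishes for $i\notin S$. Suppose $Y_i(S)=Y_i(B_\rho(i;S))$ for $i\in S$, and $\|Y_i(S)\|_{2|G}\le c^{|S|}$. Then $n^{-1}\sum_iY_i([n])$ has bounded mean and variance $O(1/n)$.*

*Proof.* Each $\|Y_i(S)\|_{2|G}$ is bounded by an envelope at $i$. Deleting $u$ changes only the terms with $i\in B_\rho(u)$, so the change in the sum has conditional norm at most $\Lambda_u$. Apply (B.1) and Lemma 1. ∎

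We next record two facts. First, $f_i(S)=0$ unless $i\in S$ and $S=B_r(i;S)$. Indeed, if $u\in S\setminus B_r(i;S)$, the terms for $T$ and $T\cup\{u\}$ in the definition of $f_i(S)$ cancel. Also $\|f_i(S)\|_{4|G}\le(1+b)^{|S|}$. Every contributing set that contains $u$ lies in $B_{2r}(u)$, so
$$\sum_{S\ni u}|S|\sum_{i\in S}\|f_i(S)\|_{4|G}\le\Lambda_u.\tag{B.2}$$
Second, let $p_{kl}$ be the probability that independent uniform subsets of $[n]$ of sizes $k$ and $l$ intersect. Bonferroni's inequalities give
$$0\le kl/n-p_{kl}\le k^2l^2/n^2.\tag{B.3}$$
Put $f=\sum_if_i$ and $F=\sum_iX_i=\sum_Sf(S)$.

**Proof of Theorem 1.** Boundedness of $v_n$ follows from Lemma 2. For normality we use cumulants, as in Janson (1988). Let $f^L(S)=f(S)\mathbf 1\{|S|\le L,\ |f(S)|\le L\}$ and $F^L=\sum_Sf^L(S)$. Since $|f-f^L|\le(|S||f|+f^2)/L$, (B.1) and (B.2) give $\operatorname{Var}(F-F^L)\le Cn/L^2$.

Fix $L$ and $p\ge3$. The joint cumulant of $f^L(S_1),\dots,f^L(S_p)$ vanishes unless the sets form a connected family under intersection. Consider such a family, with union of size $k$. Its cumulant is a bounded linear combination of products of moments, one for each partition of $\{1,\dots,p\}$.

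Split every block of a partition into its connected subfamilies, and let $T_1,\dots,T_h$ be their unions. The moments factorise over these subfamilies. The factor for $T_a$ is at most a constant times $\mathbb P(G[T_a]\text{ is connected})$, which is $O(n^{1-|T_a|})$ by counting spanning trees. The sets $T_a$ again form a connected family, so $\sum_a(|T_a|-1)\ge k-1$. The joint cumulant is therefore $O(n^{1-k})$.

There are $O(n^k)$ such families for each $k\le pL$. Hence the $p$th cumulant of $F^L/\sqrt n$ is $O(n^{1-p/2})\to0$. By the method of moments, $(F^L-\mathbb EF^L)/\sqrt n$ is asymptotically normal along every subsequence on which its variance converges. Letting $L\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** By independence over disjoint sets,
$$\operatorname{Var}F=\mathbb E\sum_{S\cap T\ne\emptyset}f(S)f(T)-\sum_{S\cap T\ne\emptyset}\mathbb Ef(S)\,\mathbb Ef(T).$$
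The first sum equals $\sum_{i,j}(X_iX_j-X_i\diamond X_j)$. Its terms vanish when $\operatorname{dist}(i,j)>2r$, so it equals $n(Q_n-Q_n^\diamond)$.

Let $\alpha_k=n^{-1}\sum_{|S|=k}\mathbb Ef(S)$. By exchangeability, the second sum is $n^2\sum_{k,l}\alpha_k\alpha_lp_{kl}$. By (B.2), $\sum_kk^2|\alpha_k|\le C$. Hence (B.3) shows that this sum is $n(\sum_kk\alpha_k)^2+O(1)$. Finally, $X_i-X_i([n]\setminus j)=\sum_{S\ni j}f_i(S)$. Thus $n\Gamma_n=\sum_S|S|f(S)$ and $\mathbb E\Gamma_n=\sum_kk\alpha_k$.

The inner sums in $Q_n$, $Q_n^\diamond$ and $\Gamma_n$, computed within $G[S]$, satisfy Lemma 2 with $\rho=3r$ by Hölder's inequality. This gives the last assertion. ∎

**Lemma 3.** *A probe terminates, $|w|\le\Lambda_i$ at its centre $i$, and*
$$\mathbb E[wX_i(S_1)X_j(S_2)\mid z,\omega]=Q_n^\diamond,\qquad
\mathbb E[wX_i(S_1)\mid z,\omega]=\frac1n\sum_{k}\sum_{u\in B_{2r}(k)}X_k([n]\setminus u).$$

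*Proof.* Step 3 selects each unit of $B_r(i)$ at most once, and never selects $i$ or $j$. This gives termination and the bound on $w$.

Fix $(z,\omega)$ and $i\ne j$. Let $X'$ be any second score of radius $r$, with coefficients $f'_j$. Let $\Phi(R_1,R_2)$ be the sum of $f_i(S)f'_j(T)$ over disjoint $S,T$ with $S\cap R_1=T\cap R_2=\emptyset$. Initially $\Phi=X_i\diamond X'_j$, because nonzero terms have $i\in S$ and $j\in T$. For disjoint $S,T$ and any $u$,
$$1=\mathbf 1\{u\notin S\}+\mathbf 1\{u\notin T\}-\mathbf 1\{u\notin S\cup T\}.$$
Hence step 3 preserves the conditional expectation of $w\Phi$.

At termination, every $S$ that avoids $R_1$ and has $f_i(S)\ne0$ lies in $S_1$. Likewise every contributing $T$ lies in $S_2$. Disjointness is then automatic, and $\Phi=X_i(S_1)X'_j(S_2)$.

Taking $X'=X$ and averaging over $(i,j)$ gives the first identity, since $X_i\diamond X_i=0$. For the second, take the constant score $X'_j(T)=\mathbf 1\{j\in T\}$. Its only nonzero coefficient is $f'_j(\{j\})=1$, so $X_i\diamond X_j'=X_i([n]\setminus j)$. ∎

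**Proof of Theorem 3.** Each centre $i_l$ is uniform and independent of $G$, so $\Lambda_{i_l}$ has bounded moments. Every tie muted by probe $l$ has an endpoint in $B_{3r}(i_l)$. The probe therefore mutes at most $|B_{3r+1}(i_l)|^2$ ties, which gives the first claim.

Given $G$, the probes are independent of $(z,\omega)$, so Assumption 3 also applies conditionally on the probes. We have $\tilde X_i=X_i$ unless a centre lies in $B_{4r}(i)$. That event has conditional probability at most $m|B_{4r}(i)|/n$. Hence $\mathbb E|\tilde X_i-X_i|\le Cm/n$, which gives the bound for $\hat\tau_n$.

Form ideal versions of the four averages in $\hat\Gamma_n$ and (4.1). In the averages over units, replace $\tilde X$ by $X$. In the averages over probes, use $X_{i_l}(S_1)$ and $X_{j_l}(S_2)$, with the sets produced by probe $l$.

The term for unit $i$ equals its ideal version unless a centre lies in $B_{6r}(i)$. The term for probe $l$ does so unless another centre lies in $B_{6r}(i_l)$, since otherwise $G[S_1]$ and $G[S_2]$ are components of $H$. Both versions of each term have conditional $L^2$ norm bounded by an envelope. Thus each average is within $C\sqrt{m/n}$ of its ideal version in $L^2$.

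Given $(z,\omega)$, the ideal probe terms are independent and have the means in Lemma 3. Their unconditional second moments are bounded. Their averages are therefore within $C/\sqrt m$ of those means in $L^2$.

By Theorem 2 and $m\le\sqrt n$, the first two averages in (4.1) and $\hat\Gamma_n$ are within $C/\sqrt m$ in $L^2$ of $\mathbb EQ_n$, $\mathbb EQ_n^\diamond$ and $\mathbb E\Gamma_n$. Since $\mathbb E\Gamma_n$ is bounded, $\mathbb E|\hat\Gamma_n^2-(\mathbb E\Gamma_n)^2|\le C/\sqrt m$. The representation in Theorem 2 finishes the proof. ∎

**Proof of Corollary 1.** Apply Theorems 1 and 3 and Slutsky's theorem along an arbitrary sequence of mechanisms. ∎

**Proof of Corollary 2.** Let $C_r\ge(1+r)^{3r+1}$ dominate all constants in the proof of Theorem 3 for $\mathcal M_n(r,r,r)$. Choose $r_n\to\infty$ so slowly that $C_{r_n}(m_n^{-1/2}+m_nn^{-1/2})\to0$. Every fixed class $\mathcal M_n(d,r,b)$ eventually lies in $\mathcal M_n(r_n,r_n,r_n)$. Theorem 3 for the larger class and Theorem 1 for the fixed class prove the first assertion.

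Under decaying interference, put $X_i^{(s)}(H)=X_i(H[B_s(i;H)])$, and mark quantities computed from this score by a superscript $(s)$. The increment $X^{(s+1)}-X^{(s)}$ has radius $s+1$ and is bounded by $2\delta_s$. By (B.1) and Lemma 1, its sum over units has standard deviation at most $6\sqrt n\,\delta_s(1+d)^{s+1}$. These bounds are summable in $s$. Hence Theorem 1 extends to $X$, and $v_n-v_n^{(r_n)}\to0$. Similarly, $|\mathbb E\Gamma_n^{(s+1)}-\mathbb E\Gamma_n^{(s)}|\le4\delta_s(1+d)^{s+1}$, so $\mathbb E\Gamma_n^{(s)}$ is bounded in $s$ and $n$.

Now let $r=r_n$, and compare $\hat v_n$ with $\hat v_n^{(r)}$ for the same probes. The averages over units differ in $L^1$ by at most $2\delta_r(1+d)^{2r}\to0$. The terms for probe $l$ agree unless another centre lies in $B_{6r}(i_l)$, because otherwise the component of each probed unit is its ball of radius $r$. The exceptional terms contribute $O(C_r\sqrt{m_n/n})\to0$. As $\hat\Gamma_n^{(r)}$ is bounded in probability, $\hat v_n-\hat v_n^{(r)}\to0$ in probability. Theorem 3 then gives $\hat v_n-v_n\to0$ in probability.

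Finally, $|\tilde X_i-X_i|\le2\delta_s$ if all centres are farther than $3r+s$ from $i$. Summing over the distance to the nearest centre gives
$$\mathbb E|\hat\tau_n-\hat\tau_n^\circ|\le\frac{2m_n}{n}(1+d)^{3r+1}\Bigl\{1+\sum_s(1+d)^s\delta_s\Bigr\}=o(n^{-1/2}).\qquad∎$$

For Theorem 4, let $K$ be the integral operator with kernel $\kappa$, let $\kappa_\ell$ be the kernel of $K^\ell$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. Write $\operatorname{dist}_S$ for distance in $G[S]$, and define
$$g_a(u)=\mathbb E\Bigl[\sum_{S\ni1}\sum_{i\in S}f_i(S)\mathbf 1\{\operatorname{dist}_S(i,1)=a\}\Bigm|U_1=u\Bigr].$$
These functions vanish for $a>r$ and are bounded in $L^2$ by (B.2).

**Lemma 4.** *Let $W=\kappa/n$ with $\kappa\le d$. Let $X$ and $X'$ be scores satisfying Assumptions 2 and 3, with functions $g_a$ and $g'_a$. For $0\le k\le2r$,*
$$\frac1n\mathbb E\sum_{\operatorname{dist}(i,j)=k}\{X_i-X_i([n]\setminus j)\}=\langle g_k,1\rangle+O(n^{-1/2}),\tag{B.4}$$
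$$\frac1n\mathbb E\sum_{\operatorname{dist}(i,j)=k}X_i\diamond X'_j=\sum_{a+a'<k}\langle g_a,K^{k-a-a'}g'_{a'}\rangle+O(n^{-1/2}).\tag{B.5}$$

*Proof.* If $G[B_{3r}(i)]$ is not a tree, then $i$ lies in a connected subgraph with $h\le6r+1$ units and $h$ ties. This has probability $O(1/n)$. Each sum for a fixed $i$ below has conditional norm bounded by an envelope. By the Cauchy–Schwarz inequality, changing it on this event costs $O(n^{-1/2})$.

In a tree, $\operatorname{dist}_S=\operatorname{dist}$ on every connected set $S$. Together with $X_i-X_i([n]\setminus j)=\sum_{S\ni j}f_i(S)$ and exchangeability, this proves (B.4).

For (B.5), take disjoint connected sets $S\ni i$ and $T\ni j$. In a tree, the path from $i$ to $j$ meets $S$ in an initial segment and $T$ in a final segment. We may therefore replace $\mathbf 1\{\operatorname{dist}(i,j)=k\}$ by
$$\sum_{a+a'<k}\ \sum_{x\in S,\,y\in T}\mathbf 1\{\operatorname{dist}_S(i,x)=a,\ \operatorname{dist}_T(j,y)=a'\}\,\Pi_{k-a-a'}(x,y),$$
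where $\Pi_\ell(x,y)$ counts paths of length $\ell$ from $x$ to $y$ with interior outside $S\cup T$.

Let $|S|=s$ and $|T|=s'$. Given the variables indexed by $S$ and those indexed by $T$, the mean of $\Pi_\ell(x,y)$ is $(n-s-s')_{\ell-1}n^{-\ell}\kappa_\ell(U_x,U_y)$, where $(\cdot)_{\ell-1}$ is a falling factorial. Let $g_{a,s}$ be the part of $g_a$ due to sets of size $s$. By independence and exchangeability, the terms with given $(a,a',s,s')$ contribute
$$(1-p_{ss'})\,\frac{(n-s-s')_{\ell-1}}{n^{\ell-1}}\,\langle g_{a,s},K^\ell g'_{a',s'}\rangle,\qquad\ell=k-a-a'.$$
The prefactor is $1+O(ss'/n)$ by (B.3). Also $\kappa_\ell\le d^\ell$, and $\sum_ss\|g_{a,s}\|_1\le C$ by (B.2). Summing over $s$ and $s'$ proves (B.5). ∎

**Proof of Theorem 4(a).** Define the formal power series
$$g=\sum_ag_at^a,\qquad R=(I-tK)^{-1},\qquad\gamma=\langle g,1\rangle,\qquad E=\langle g,R1\rangle,\qquad N=\langle1,R1\rangle.$$
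The constant score has $g'=1$ and $X_i\diamond X_j'=X_i([n]\setminus j)$. Add (B.4) and (B.5) for this choice of $X'$, and apply Lemma 2. The coefficients of $\hat E$ then differ from those of $E$ by $o_p(1)$ through degree $2r$. Taking $X$ constant as well gives the same for $\hat N$ and $N$. Both $\hat N$ and $N$ have constant term one, so the statement also holds for $\hat E^2/\hat N$ and $E^2/N$.

Put $h=R(g-(E/N)1)$. Then $\langle h,1\rangle=0$. An additive kernel maps functions of mean zero to constants. Hence $(I-tK)h=g-(E/N)1$ implies that $h-g$ has constant functions as coefficients, and so $h=g-\gamma1$. Computing $\langle g,h\rangle$ from the two expressions for $h$ gives
$$E^2/N=\langle g,(R-I)g\rangle+\gamma^2 .$$
Sum the coefficients through degree $2r$. By (B.5), the first term on the right gives $\mathbb EQ_n^\diamond+o(1)$. The second has degree at most $2r$ and gives $\gamma(1)^2=(\mathbb E\Gamma_n)^2$. Theorem 2 completes the proof, with all errors uniform over the class. ∎

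**Proof of Theorem 4(b).** The proof has three steps, and constants may depend on $\kappa$.

*Step 1: a family of mechanisms.* Let $\lambda=K1$. If $K$ mapped every bounded function of mean zero to a constant, the kernel $\kappa(u,v)-\lambda(u)-\lambda(v)+\int\lambda$ would vanish, and $\kappa$ would be additive. So there is a bounded $\varphi$ with $\int\varphi=0$ and $p:=K\varphi-\int K\varphi\neq0$. Rescale $\varphi$ so that $s=\varphi e^\lambda$ satisfies $|s|\le1$. Put
$$q=(1-e^{-\lambda})p+e^{-\lambda}Kp .$$

We claim that $q\ne0$. Since $\kappa\ge0$, we have $\langle p,Kp\rangle\ge-\int\lambda p^2$. If $q=0$, then
$$0=\langle p,e^\lambda q\rangle\ge\int(e^\lambda-1-\lambda)p^2,$$
so $p=0$ on $\{\lambda>0\}$. On $\{\lambda=0\}$ we have $K\varphi=0$, so $p$ is constant there. As $\int p=0$, this forces $p=0$, a contradiction.

Let $h=-\operatorname{sign}q$. For $0\le t\le1/4$, use $\epsilon_i$ to generate a sign $\xi_i$ with conditional mean $t\,s(U_i)$. Unit $i$ has outcome $(z_i-\frac12)\xi_i$ if it is isolated in $H$, and $(z_i-\frac12)h(U_i)$ otherwise. Its score is $\xi_i$ or $h(U_i)$ accordingly, so the mechanism lies in $\mathcal M_n(d,1,1)$.

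*Step 2: the variances separate.* Let $\iota_i$ indicate isolation in $G$. Put $A=\sum_is(U_i)\iota_i$ and $A'=\sum_ih(U_i)(1-\iota_i)$. Conditioning on the traits and the network, and using Lemma 2, gives
$$v_n(t)=v_n(0)+2t\operatorname{Cov}(A,A')/n+O(t^2).$$
Let $\pi_n(u)=(1-\lambda(u)/n)^{n-1}$, which equals $\mathbb E[\iota_1\mid U_1=u]$. Conditionally on $(U_1,U_2)=(u,v)$,
$$\mathbb E\iota_1=\Bigl(1-\frac{\kappa(u,v)}n\Bigr)\Bigl(1-\frac{\lambda(u)}n\Bigr)^{n-2},\quad
\mathbb E\iota_1\iota_2=\Bigl(1-\frac{\kappa(u,v)}n\Bigr)\Bigl(1-\frac{\lambda(u)+\lambda(v)}n+\frac{\kappa_2(u,v)}{n^2}\Bigr)^{n-2}.$$
Hence $n\{\mathbb E[\iota_1(1-\iota_2)\mid u,v]-\pi_n(u)(1-\pi_n(v))\}$ converges uniformly to
$$e^{-\lambda(u)}\Bigl[\lambda(u)-\kappa(u,v)-e^{-\lambda(v)}\bigl\{\lambda(u)+\lambda(v)-\kappa(u,v)+\kappa_2(u,v)-\lambda(u)\lambda(v)\bigr\}\Bigr].$$
Integrating against $s(u)\,du$ gives $-q(v)$. The diagonal terms of the covariance are negligible, because $\iota_1(1-\iota_1)=0$ and $\mathbb E[s(U_1)\iota_1]=O(1/n)$. Thus $\operatorname{Cov}(A,A')/n\to\|q\|_1>0$. There are consequently $t_0>0$ and $n_0$ such that
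$$v_n(t)-v_n(0)\ge\|q\|_1\,t\qquad(t\le t_0,\ n\ge n_0).\tag{B.6}$$

*Step 3: the laws of the data are close.* Let $\mathcal I$ be the set of units isolated in $G$, and let $N=|\mathcal I|$. Let $\mathcal J$ be the set of further units isolated by muting, so that $\mathbb E|\mathcal J|\le2m$. Condition on $G$, $H$, $z$, the traits outside $\mathcal I$, and the unordered collection of traits in $\mathcal I$. Their joint law does not depend on $t$. The remaining data are the signs on $\mathcal I$ and on $\mathcal J$, and these two vectors are conditionally independent. When $t=0$, all the signs are independent and fair.

Each sign on $\mathcal J$ has Kullback–Leibler divergence at most $t^2$ from a fair sign. By Pinsker's inequality, these signs contribute at most $t\sqrt m$ to the total variation distance.

The traits in $\mathcal I$ are arranged in uniformly random order, because permuting isolated units leaves $G$ unchanged. The signs on $\mathcal I$ therefore form a permutation mixture, which we bound through symmetric polynomials, as in Han and Niles-Weed (2024). Let $e_k$ be the $k$th elementary symmetric polynomial of $(s(U_i))_{i\in\mathcal I}$, so that $e_1=A$. A product of $k$ distinct signs has mean $t^ke_k/\binom Nk$. By Parseval's identity, the $\chi^2$ divergence from fair signs is
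$$\sum_{k\ge1}t^{2k}e_k^2\Big/\binom Nk .$$
For complex $y$, we have $|\prod_{i\in\mathcal I}(1+ys(U_i))|^2\le\exp(2|y||A|+|y|^2N)$. Put $x=|A|/\sqrt N$, with $x=0$ if $N=0$. Cauchy's estimate on the circle $|y|^2=k/N$ gives
$$e_k^2\le(N/k)^ke^{2x\sqrt k+k}\le\binom Nk e^{2k+x^2}.$$
For $t\le1/4$, the conditional total variation distance is therefore at most $2te^{x^2/2}$.

By Lemma 2 and Step 2, $\mathbb EA^2=O(n)$, and $N/n\to\int e^{-\lambda}>0$ in probability. So $x$ is tight. The laws of the data under $t$ and under $0$ are within total variation distance
$$t\sqrt m+\mathbb E\min\{1,2te^{x^2/2}\}.$$
Take $t=c_0/\sqrt{1+m}$. For small enough $c_0$, this bound is at most $1/2$ for all $m$ and all large $n$. The two error probabilities of any test between the mechanisms then sum to at least $1/2$. By (B.6), every estimator errs by at least $\|q\|_1t/2$ with probability at least $1/4$ under one of them. ∎

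**Proof of Theorem 5.** We construct a mechanism with $\tau_n=0$ whose data resemble a mixture of the laws $\mathbb P_\mu$, with $\mu$ of order $\sqrt{d/n}$. The comparison uses the second-moment method familiar from block models (Mossel, Neeman and Sly, 2015).

*Step 1: the mechanism.* Fix $0<\eta\le1/4$. Put $\pi=d/n$, $\theta=\eta/\sqrt d$ and $\theta'=\pi\theta/(1-\pi)$. Besides its role, each unit has a latent fair sign $s_i$. Buyer $i$ and seller $j$ are tied with probability $\pi(1+\theta s_is_j)$. Sellers have outcome zero. Buyer $i$ has outcome $(z_i-\frac12)\xi_i$, where $\xi_i$ is a sign generated by $\epsilon_i$ with conditional mean
$$\tfrac14(\tanh\ell_i-s_i),\qquad\ell_i=(\operatorname{artanh}\theta+\operatorname{artanh}\theta')\sum_{j:\,ij\in H}s_j .$$
Call this mechanism $\mathbb P^*$. It lies in $\mathcal M_n(d,1,1)$. Reversing all signs shows that $\tau_n=0$, and conditioning on the traits and ties shows that $v_n\ge3/8$.

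Let $n_2$ be the number of sellers, $s$ their vector of signs, and $\Sigma$ its sum. Generate $\Sigma$ as the quantile transform of a standard normal variable $\zeta$ that is independent of the roles. Until Step 4, condition on $\zeta$ and the roles. Almost surely, $n_2/n\to1/2$ and $\Sigma/\sqrt n\to\zeta/\sqrt2$. The vector $s$ is uniform among sign vectors with sum $\Sigma$, and the buyers are independent given $s$.

Consider a buyer with neighbour set $\mathcal S$. Relative to independent ties of probability $\pi$, this set has likelihood ratio
$$L_s=\frac12\sum_{u=\pm1}\ \prod_{j\in\mathcal S}(1+\theta us_j)\prod_{j\notin\mathcal S}(1-\theta'us_j),$$
where $j$ ranges over sellers. Given $(\mathcal S,s)$, the buyer's latent sign has mean $\tanh(\ell-\delta)$, where $\delta=\Sigma\operatorname{artanh}\theta'$. Hence $\xi$ has conditional mean
$$\mu_s=\tfrac14\{\tanh\ell-\tanh(\ell-\delta)\},\qquad\text{and}\qquad\sqrt n\,\delta\to x:=\eta\zeta\sqrt{d/2}.$$

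*Step 2: the comparison law.* Let $M_k$ be the posterior mean of a fair sign after $k$ conditionally independent readings, each correct with probability $(1+\theta)/2$. Put $\phi(k)=1-\mathbb EM_k^2$. A further reading $y\in\{-1,1\}$ changes $M_k$ by $\theta y(1-M_k^2)/(1+\theta yM_k)$, which is at most $2\theta$ in absolute value. Since $M_k$ is a martingale, $0\le\phi(k)-\phi(k+1)\le4\theta^2$. For $D\sim\text{Poisson}(d/2)$, it follows that
$$\bar\phi:=\mathbb E\phi(D)\ge1-2\eta^2\ge\tfrac12,\qquad\operatorname{Var}\phi(D)\le8d\theta^4.\tag{B.7}$$
Set $\mu=x\bar\phi/(4\sqrt n)$, truncated to $[-1/2,1/2]$. Its only random input is $\zeta$.

*Step 3: the second moment.* Let $s'$ be an independent copy of $s$, and let $\Omega=\sum_js_js'_j$. Write $\mathbb E_0$ for expectation over $\mathcal S$ under independent ties of probability $\pi$. The conditional $\chi^2$ divergence of $(G,\xi)$ under $\mathbb P^*$ from its law under $\mathbb P_\mu$ satisfies
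$$1+\chi^2=\mathbb E_{s,s'}\bigl(\mathbb E_0[L_sL_{s'}]+J\bigr)^{n-n_2},\qquad
J=\frac{\mathbb E_0[L_sL_{s'}(\mu_s-\mu)(\mu_{s'}-\mu)]}{1-\mu^2}.$$
With $\nu=\pi\theta^2/(1-\pi)\sim\eta^2/n$, direct multiplication gives
$$\mathbb E_0[L_sL_{s'}]=\frac12\sum_{u=\pm1}\prod_j(1+u\nu s_js'_j)\le\cosh(\nu\Omega)\le e^{\nu^2\Omega^2/2}.$$
Therefore
$$1+\chi^2\le\mathbb E\exp(n\nu^2\Omega^2/2+n|J|)\le\bigl(\mathbb Ee^{n\nu^2\Omega^2}\bigr)^{1/2}\bigl(\mathbb Ee^{2n|J|}\bigr)^{1/2}.\tag{B.8}$$

Given $s$, we have $\Omega=2\sum_{j:s_j=1}s_j'-\Sigma$, which has mean $\Sigma^2/n_2=O(1)$. A centred sum of $k$ signs sampled without replacement has moment generating function at most $e^{ky^2/2}$ at $y$ (Hoeffding, 1963). Thus $\Omega-\mathbb E\Omega$ is sub-Gaussian with variance proxy $4n$. It follows that $\Omega/n\to0$ in probability and that $\limsup\mathbb Ee^{n\nu^2\Omega^2}\le(1-16\eta^4)^{-1/2}$.

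For large $n$, we have $L_s\le2\cdot3^{|\mathcal S|}$ and $|\mu_s|\le|\delta|/4$. All exponential moments of $|\mathcal S|$ are bounded under $\mathbb E_0$. So $n|J|$ is bounded uniformly in $(s,s')$, and its integrand is uniformly integrable.

Along any sequence with $\Omega/n\to0$, each of the four values of $(s_j,s'_j)$ is taken by $n/8+o(n)$ sellers. In the limit, $|\mathcal S|$ is distributed as $D$, and given $D$ the signs $(s_j,s'_j)_{j\in\mathcal S}$ are independent and fair. Moreover, $L_s$ tends to the likelihood ratio of $D$ readings relative to fair signs, and $\sqrt n\,\mu_s$ tends to $x(1-M_D^2)/4$. Given $D$, the two factors $\sqrt nL_s(\mu_s-\mu)$ and $\sqrt nL_{s'}(\mu_{s'}-\mu)$ are thus independent in the limit, each with mean $x\{\phi(D)-\bar\phi\}/4$. By (B.7),
$$nJ\to\frac{x^2}{16}\operatorname{Var}\phi(D)\le\frac{\eta^6\zeta^2}{4}.$$
Bounded convergence in (B.8) now gives
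$$\limsup_n\,(1+\chi^2)\le(1-16\eta^4)^{-1/4}e^{\eta^6\zeta^2/4}.\tag{B.9}$$

*Step 4: confidence intervals.* Let $\bar{\mathbb P}$ be the mixture of $\mathbb P_\mu$ over $\zeta$. The right side of (B.9) does not involve $d$ and tends to one as $\eta\to0$. Total variation distance is at most $\min(1,\sqrt{\chi^2})$. Averaging over $\zeta$ and the roles, we can therefore choose $\eta$, depending only on $\varepsilon$, such that the laws of the roles, $G$ and $\xi$ satisfy
$$\limsup_n\|\mathbb P^*-\bar{\mathbb P}\|_{\mathrm{TV}}\le\varepsilon/2.$$
Under any design without muting, the data are a function of these variables and auxiliary randomness. The same bound therefore holds for the data.

For (a), validity under $\mathbb P^*$ gives $\bar{\mathbb P}(0\in I_n)\ge1-\alpha-\varepsilon/2-o(1)$. Validity under the laws $\mathbb P_\mu$ gives $\bar{\mathbb P}(\mu/2\in I_n)\ge1-\alpha-o(1)$. With probability at least $1-\varepsilon/2$ we have $|\zeta|\ge\varepsilon/2$. On that event and for large $n$, $|\mu|/2\ge c\sqrt{d/n}$, where $c=\eta\varepsilon/(32\sqrt2)$. Hence
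$$\bar{\mathbb P}\Bigl(|I_n|\ge c\sqrt{d/n}\Bigr)\ge1-2\alpha-\varepsilon-o(1).$$
The supremum over $\mu$ is at least this average, which proves (a).

For (b), fix $\zeta$. Under $\mathbb P_\mu$ we have $\mathbb EQ_n=1/2+O(\mu^2)$, so $Q_n\to1/2$ in probability by Theorem 2. Under $\bar{\mathbb P}$, the statistic $\sqrt n\,\hat\tau_n^\circ$ converges to a centred normal variable with variance $1/2+\eta^2\bar\phi^2d/128$. For large $d$, the limiting $\bar{\mathbb P}$-probability that the interval contains zero is therefore at most $\varepsilon/2$. Its limiting coverage under $\mathbb P^*$ is at most $\varepsilon$. ∎
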